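\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize, noabbrev]{cleveref}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bx}{box}

\title{A Steinitz Theorem for the Depth of Simplicial Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The depth complexity of a convex polytope counts the rounds of pairwise convex hulls and Minkowski sums needed to build it from points. It is the number of layers that a network of maxima and positive sums needs to compute the support function. Depth depends on coordinates, and we ask how much of it is forced by the face lattice alone. For simplicial polytopes in dimension three, the answer is a constant: every simplicial $3$-polytope has an open set of realizations of depth at most $67$, whatever its number of vertices. The constant cannot be lowered below $3$. In dimension four, by contrast, the face lattice of a simplicial polytope can force arbitrarily large depth even when its graph contains no $K_5$.
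\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{support function} of a polytope $P=\conv(a_1,\ldots,a_k)$ is $x\mapsto\max_i a_i\cdot x$. The maximum of two support functions corresponds to the convex hull of the two polytopes, and their sum corresponds to the Minkowski sum. This dictionary turns questions about the depth of neural networks into questions about polytopes \cite{hertrich,haase}.

Valerdi \cite{valerdi} made a systematic study of the resulting measure, the \textit{depth complexity} $d(P)$. Points have depth $0$. For any other polytope, $d(P)$ is the least $m$ for which
\[
  P=\sum_{i=1}^{\ell}\conv(P_{i1},P_{i2})\qquad\text{with all } d(P_{ij})<m .
\]
The number of summands is unrestricted. The definition gives
\begin{equation}\label{eq:rules}
  d\Big(\sum_{i=1}^\ell P_i\Big)\leq\max_i d(P_i),\qquad
  d(\conv(P_1,\ldots,P_\ell))\leq\max_i d(P_i)+\lceil\log_2\ell\rceil .
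\end{equation}
Brunck, Hertrich, Ruess, Stade, and Yehudayoff \cite{brunck} recently showed that two hidden ReLU layers represent every continuous piecewise linear function. Depth complexity measures what happens when subtraction is forbidden, as it is in architectures that are convex by design.

The main general bounds on $d(P)$ use only the graph $G(P)$ of vertices and edges. The lower bound below is credited in \cite{valerdi} to Santos.

\begin{theorem}[Valerdi \cite{valerdi}, Sections 2 and 3]\label{thm:valerdi}
  If $P$ has $k$ vertices and $G(P)$ contains the complete graph $K_\ell$, then $\lceil\log_2\ell\rceil\leq d(P)\leq\lceil\log_2k\rceil$.
\end{theorem}

This determines the depth of simplices, and of cyclic polytopes of dimension at least four. Bakaev, Brunck, and Yehudayoff \cite{approx} and Bakaev and Yehudayoff \cite{symmetry} later showed that a simplex cannot even be approximated at smaller depth.

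Nevertheless, depth is not a combinatorial invariant. Take a bipyramid over a triangle $v_1v_2v_3$ with centroid $c$. If the apices $a_1,a_2$ have midpoint $c$, the depth is $3$ \cite[Section 4]{valerdi}. If their midpoint is $(v_1+c)/2$, the bipyramid is the convex hull of the parallelogram $a_1v_1a_2c$ and the segment $v_2v_3$, and the depth is $2$.

We therefore define the \textit{combinatorial depth}
\[
  d_c(P):=\min\{d(P'):P'\text{ has the same face lattice as }P\}.
\]
It is the best lower bound on $d(P)$ that can be read from the face lattice. By \cref{thm:valerdi}, cyclic polytopes have unbounded combinatorial depth in dimension four. Do simplicial $3$-polytopes contain such a family? And must such a family contain large complete graphs?\\

\noindent\textit{Combinatorial Depth Results}\\

By Steinitz's theorem, the graphs of simplicial $3$-polytopes are the \textit{triangulations}, that is, the maximal planar graphs with at least four vertices, and the graph determines the face lattice \cite[Lecture 4]{ziegler}. Our main result is that they can all be realized at constant depth.

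\begin{theorem}\label{thm:main}
  Every triangulation is the graph of a $3$-polytope $P$ with $d(P)\leq67$. Moreover, $P$ can be chosen so that the bound persists under all sufficiently small perturbations of its vertices.
\end{theorem}

The best earlier bound that we know of is the $\lceil\log_2k\rceil$ of \cref{thm:valerdi}. A constant may be unexpected, since a simplicial $3$-polytope has only trivial Minkowski decompositions \cite{shephard}. The second assertion shows that the low depth does not rely on parallel edges or on any other coincidence among the coordinates.

In \cref{sec:realization}, we construct the realization. We represent the graph by homothetic triangles, using a theorem of Gon\c{c}alves, L\'ev\^eque, and Pinlou \cite{glp}, and raise a large number $t$ to the three parameters of each triangle. Exponential coordinates of this kind are familiar from Scarf complexes \cite{bps}, and are related to Schnyder's description of planar graphs by three linear orders \cite{schnyder}. The geometry of the triangles lets us split the vertices into boundedly many sparse sets.

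In \cref{sec:upper}, we show that each sparse set lies in a polytope of depth at most $25$ contained in $P$. Then $P$ is the convex hull of boundedly many such polytopes. Each of them is a large Minkowski sum, whose many surplus vertices are hidden inside $P$.

In \cref{sec:lower}, we turn to lower bounds. We give a simplicial $3$-polytope with $d_c\geq3$, and we answer the second question.

\begin{theorem}\label{thm:four}
  For every $m$, there is a simplicial $4$-polytope $P$ such that $G(P)$ contains no $K_5$ and $d_c(P)\geq m$.
\end{theorem}

So \cref{thm:main} is not explained by the absence of large cliques in planar graphs. It is a statement about well-chosen realizations, and we do not address the question from \cite{valerdi} about the depth of arbitrary $3$-polytopes.\\

\noindent\textit{Implications for Input Convex Neural Networks}\\

For Input Convex Neural Networks (ICNNs) \cite{amos} with ReLU gates, the corresponding measure $d_0(P)$ is defined like $d(P)$, except that every $P_{i2}$ must be a point \cite{valerdi,icnn}. Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff \cite{icnn} proved that $d_0$ is unbounded in dimension three, by following connected families of triangles through Minkowski sums.

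\cref{thm:main} shows that no argument using only the graph of a simplicial $3$-polytope can do the same for $d$. It also separates the two measures. As we check in \cref{sec:lower}, for every $m$ there is an open set of $3$-polytopes with $4m^2$ vertices, $d\leq67$, and $d_0\geq m$.

\section{Realizations from Triangles}\label{sec:realization}

Inequalities between vectors are coordinatewise, $q\vee q'$ is the coordinatewise maximum, and $\one=(1,1,1)$. All distances are in the maximum norm. Let $\Pi\subset\R^3$ be the plane $x_1+x_2+x_3=0$, and put
\[
  s(q)=-(q_1+q_2+q_3),\qquad T(q)=\{x\in\Pi:x\geq q\}.
\]
If $s(q)<0$, then $T(q)$ is empty. Otherwise it is the triangle with corners $q+s(q)e_i$. Its diameter is $s(q)$, and its points are within distance $s(q)$ of $q$. We have $T(q)\cap T(q')=T(q\vee q')$. Comparing corners shows that, for $s(q)\geq0$ and $\delta\geq0$,
\begin{equation}\label{eq:enlarge}
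  \text{every point of }T(q-\delta\one)\text{ is within distance }2\delta\text{ of }T(q).
\end{equation}

\begin{theorem}[Gon\c{c}alves, L\'ev\^eque and Pinlou \cite{glp}, Theorem 2]
  Every planar graph is the intersection graph of a family of positively homothetic closed triangles in the plane, no three of which have a common point.
\end{theorem}

Fix a triangulation $G$ and such a family. After an affine map, we can identify the vertices of $G$ with points $v\in\R^3$ such that $s(v)>0$ and the triangle of $v$ is $T(v)$. Enlarging the triangles slightly, we may assume that distinct vertices differ in every coordinate and have different sizes $s(v)$. After scaling, the union of the triangles has diameter at most $1/32$.

If $uv$ is an edge, then $T(u\vee v)$ is nonempty and meets no third triangle. Hence
\begin{equation}\label{eq:scarf}
  w\not\leq u\vee v\qquad\text{for every edge }uv\text{ and every vertex }w\neq u,v.
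\end{equation}
In particular, $w\not\leq u$ for distinct vertices $w,u$, since $u$ has a neighbor other than $w$.

We regard a face $F$ of $G$ as a set of three vertices, let $p_F$ be their coordinatewise maximum, and define
\[
  \varphi_F(q)=\max_i\,(q_i-p_{F,i}).
\]

From now until the end of \cref{sec:upper}, points and polytopes may depend on a parameter $t$, and statements about them are meant for all sufficiently large $t$. A point $y=y(t)$ has \textit{degree} $q\in\R^3$ if each ratio $y_i/t^{q_i}$ stays between two positive constants. An example is $t^q:=(t^{q_1},t^{q_2},t^{q_3})$. For each vertex $v$, fix any point $y_v$ of degree $v$, and let
\[
  P=\conv\{y_v:v\text{ a vertex of }G\}.
\]

\begin{lemma}\label{lem:realization}
  The polytope $P$ has dimension three and graph $G$. The facet corresponding to a face $F$ lies in a plane $\nu_F\cdot y=1$, where $\nu_F$ has degree $-p_F$. There is one face $F_\infty$ such that:
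  \begin{enumerate}[label=(\alph*)]
  \item $\nu_{F_\infty}\cdot y\leq1$ on $P$, and $w<p_{F_\infty}$ for all vertices $w\notin F_\infty$;
  \item if $F\neq F_\infty$, then $\nu_F\cdot y\geq1$ on $P$, and $\varphi_F(w)>0$ for all vertices $w\notin F$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $uv$ be an edge. Put $\nu_i=\alpha t^{-u_i}$ where $u_i>v_i$, and $\nu_i=\beta t^{-v_i}$ where $v_i>u_i$. Both kinds of index occur. The equations $\nu\cdot y_u=\nu\cdot y_v=1$ form a linear system in $\alpha,\beta$ whose diagonal entries stay between positive constants and whose other entries tend to zero. Its solution gives a vector $\nu$ of degree $-(u\vee v)$. By \eqref{eq:scarf}, $\nu\cdot y_w\to\infty$ for all other vertices $w$, so $[y_u,y_v]$ is an edge of $P$.

  Thus $G(P)$ contains $G$ and has the same vertices. Every vertex has at least three neighbors, so $\dim P=3$. Since $G(P)$ is planar and $G$ is maximal planar, they are equal.

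  By \eqref{eq:scarf}, each vertex of a face $F$ attains at least one coordinate of $p_F$, and hence exactly one. The same argument, now with a $3\times3$ system, gives $\nu_F$. Consequently,
  \begin{equation}\label{eq:order}
    \nu_F\cdot y=\Theta\big(t^{\varphi_F(q)}\big)\qquad\text{if $y$ has degree $q$.}
  \end{equation}
  The numbers $\varphi_F(w)$ for $w\notin F$ are nonzero, and they have a common sign because $F$ gives a facet. If the sign is negative, then $F$ consists of the vertices with the largest first, second, and third coordinates, so this happens for at most one face. It happens for at least one, because $P$ is bounded and all $\nu_F$ are positive.
\end{proof}

We call the faces other than $F_\infty$ \textit{lower faces}, and the vertices outside $F_\infty$ \textit{inner vertices}. Let $F$ be a lower face. Its three triangles have no common point, so $h_F:=-s(p_F)$ is positive. The \textit{gap} of $F$ is the reversed triangle
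\[
  D_F=\{x\in\Pi:x\leq p_F\}.
\]
It has diameter $h_F$, set of corners $C_F=\{p_F-h_Fe_i:i=1,2,3\}$, and centroid $x_F=p_F-\frac{h_F}{3}\one$. For $q$ with $s(q)\geq0$, we have
\begin{equation}\label{eq:dictionary}
  \varphi_F(q)>0\iff T(q)\cap D_F=\emptyset,\qquad
  \varphi_F(q)>-\tfrac{h_F}{3}\iff x_F\notin T(q).
\end{equation}
For the first equivalence, note that if $q\leq p_F$, then the segment $[q,p_F]$ crosses $\Pi$ in a point of both triangles. Finally, put
\[
  r(w,F)=\dist(T(w),C_F).
\]
Gaps already appear in \cite{glp}. We need the following facts about them.

\begin{lemma}\label{lem:gaps}
  Let $F$ be a lower face.
  \begin{enumerate}[label=(\alph*)]
  \item If $v\in F$, then $T(v)$ contains a side of $D_F$. Hence $h_F\leq s(v)$ and $r(v,F)=0$.
  \item The interior of $D_F$ meets no triangle $T(v)$, and does not meet the interior of any other gap.
  \item If $w$ is a vertex outside $F$, then $0<r(w,F)\leq2\varphi_F(w)$.
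  \end{enumerate}
\end{lemma}
\begin{proof}
  Write $p=p_F$, $h=h_F$, and $F=\{a,b,c\}$ with $p=(a_1,b_2,c_3)$.

  (a) Since $T(a)$ meets $T(b)$, we have $a_1+b_2+a_3\leq0$, that is, $a_3\leq p_3-h$. Likewise $a_2\leq p_2-h$. So $T(a)$ contains the corners $p-he_2$ and $p-he_3$. The vertices $b$ and $c$ are symmetric.

  (b) Interior points of $D_F$ satisfy $x<p$, so they lie outside $T(a)$, $T(b)$, and $T(c)$. The other triangles miss $D_F$ by \cref{lem:realization}(b) and \eqref{eq:dictionary}. The boundary of $D_F$ is covered by triangles, so its interior is a connected component of $\Pi\setminus\bigcup_vT(v)$. Different faces have different points $p_F$, and hence give different components.

  (c) We have just seen that $T(w)$ misses $D_F$, so $r(w,F)>0$. Let $\delta=\varphi_F(w)$, and assume by symmetry that $\delta=w_1-p_1$. Then $w_1>a_1$. Since $a\not\leq w$, some $j\in\{2,3\}$ has $w_j<a_j\leq p_j-h$. Therefore $w-\delta\one\leq p-he_j$. So $T(w-\delta\one)$ contains a corner of $D_F$, and \eqref{eq:enlarge} applies.
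\end{proof}

For an inner vertex $v$, let
\[
  N(v)=T(v)\cup\bigcup_{F\ni v}D_F .
\]
By \cref{lem:gaps}(a), this set is compact and connected, and all its points are within distance $s(v)$ of $T(v)$.

Let $L=2^{11}$. A set $S$ of inner vertices is \textit{sparse} if it satisfies two conditions.
\begin{enumerate}[label=(S\arabic*)]
\item If $u,v\in S$ and $s(v)<s(u)$, then $\dist(T(v),N(u))>64L\,s(v)$.
\item There is $\sigma\in\R^3$ such that $x_i-x_j\notin\sigma_i-\sigma_j+\mu\Z$ whenever $v\in S$, $x\in N(v)$, $i\neq j$, and $\mu\in\{1,\frac12,\frac14,\ldots\}$ is at least $32s(v)$.
\end{enumerate}
The second condition says that no $N(v)$ is cut by a line of a much coarser triangular grid. We obtain it by the shifting technique for quadtrees, in the form used by Chan \cite{chan}.

\begin{lemma}\label{lem:sparse}
  The inner vertices can be partitioned into at most $2^{42}-3$ sparse sets.
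\end{lemma}
\begin{proof}
  Let $\rho=64L+3$. Fix an inner vertex $v$ and a point $x\in T(v)$, and write $s=s(v)$. We count the larger inner vertices $u$ that violate the inequality in (S1). For such a vertex, $N(u)$ comes within $(\rho-2)s$ of $x$. Every gap of $u$ touches $T(u)$, so either $T(u)$ or a gap of $u$ of diameter at least $s$ comes within $(\rho-1)s$ of $x$. This triangle or gap contains a homothetic copy of itself of diameter $s$ inside the ball of radius $\rho s$ around $x$ in $\Pi$.

  The ball is a hexagon with the area of $6\rho^2$ such copies. A point lies in at most two triangles, the gaps have disjoint interiors, and each gap belongs to three vertices. Hence there are at most $(2+3)\cdot6\rho^2$ such vertices $u$. Coloring greedily in order of decreasing size gives at most $30\rho^2+1$ classes that satisfy (S1).

  For (S2), consider the five shifts $\sigma=(0,a/5,2a/5)$ with $a=0,\ldots,4$. It suffices to treat the smallest $\mu$ allowed for $v$. For fixed $i\neq j$, the five cosets $\sigma_i-\sigma_j+\mu\Z$ are disjoint subsets of $\frac\mu5\Z$, because $(i-j)/\mu$ is an integer prime to $5$. On $N(v)$, the function $x_i-x_j$ ranges over an interval of length at most $6s<\mu/5$, which meets at most one of these cosets. The three pairs $\{i,j\}$ therefore exclude at most three shifts. Assign a remaining shift to $v$, and split each class according to the shifts. This gives at most $5(30\rho^2+1)<2^{42}-3$ sparse sets.
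\end{proof}

\section{Depth Upper Bounds}\label{sec:upper}

Fix a sparse set $S$. We look for a polytope of small depth that lies in $P$ and contains $y_v$ for all $v\in S$. Since the normals $\nu_F$ are positive, most of the construction can be done modulo the positive orthant.

A \textit{configuration} is a nonempty finite family $A$ of points, each of which has a degree $q<p_{F_\infty}$. Unions and Minkowski sums of configurations are configurations, since the degree of a sum is the coordinatewise maximum of the degrees. Let $\varphi_F(A)$ be the least value of $\varphi_F$ on the degrees of the points of $A$. Then
\[
  \varphi_F(A\cup B)=\min\{\varphi_F(A),\varphi_F(B)\},\qquad
  \varphi_F(A+B)=\max\{\varphi_F(A),\varphi_F(B)\}.
\]
Let $\bx(A)$ be the smallest axis-parallel box containing $A$. We define $d^+(A)$ as the least $m$ such that, for all large $t$, some polytope $Q$ of depth at most $m$ satisfies
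\begin{equation}\label{eq:sandwich}
  A\subseteq Q\subseteq\big(\conv A+\R^3_{\geq0}\big)\cap\bx(A).
\end{equation}
A \textit{chain} is a finite sequence in $\R^3$ in which each coordinate is strictly increasing or strictly decreasing. Different coordinates may go in different directions.

\begin{lemma}\label{lem:calculus}
  For configurations, the following bounds hold:
  \begin{enumerate}[label=(\alph*)]
  \item $d^+(A_1+\cdots+A_\ell)\leq\max_id^+(A_i)$;
  \item $d^+(A_1\cup\cdots\cup A_\ell)\leq\max_id^+(A_i)+\lceil\log_2\ell\rceil$;
  \item $d^+(\{t^q:q\in\Gamma\})\leq1$ if $\Gamma$ is a chain.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (a) and (b), take the Minkowski sum or the convex hull of the polytopes in \eqref{eq:sandwich}, and use \eqref{eq:rules}.

  For (c), list the points of $A=\{t^q:q\in\Gamma\}$ in order as $a_0,\ldots,a_\ell$, and let
  \[
    Q=a_0+\sum_{j=1}^\ell[0,a_j-a_{j-1}].
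  \]
  This zonotope contains $A$, and it lies in $\bx(A)$ because each coordinate is monotone. For large $t$, consecutive values of a coordinate differ by a factor of at least $2$, so each coordinate of $a_j-a_{j-1}$ is nondecreasing in $j$. For any $\nu\geq0$, the negative terms among the $\nu\cdot(a_j-a_{j-1})$ therefore come first, and the minimum of $\nu$ over $Q$ is attained at a point of $A$. By separation, $Q\subseteq\conv A+\R^3_{\geq0}$.
\end{proof}

A \textit{tip} of a configuration $A$ at $v\in S$ is a point of $A$ that minimizes $\nu_E$ over $A$ simultaneously for all faces $E\ni v$. We use two rules, the second of which follows from \eqref{eq:order}.
\begin{enumerate}[label=(R\arabic*)]
\item The sum of tips of $A$ and $B$ at $v$ is a tip of $A+B$ at $v$.
\item If $\varphi_E(A)<\varphi_E(B)$ for all $E\ni v$, then a tip of $A$ at $v$ is a tip of $A\cup B$ at $v$.
\end{enumerate}

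We want a configuration with tip $y_v$ at each $v\in S$, and with $\varphi_F>0$ for each lower face $F$ that avoids $S$. It will be a Minkowski sum with one summand for each lower face. The difficulty is that the summand for $F$ needs a tip at every vertex of $S$.

We say that $v\in S$ is \textit{far} from a lower face $F$ if $r(v,F)>L\,s(v)$, and \textit{near} $F$ otherwise. We first handle the far vertices. We round them to a grid that gets coarser away from the corners of $D_F$, which leaves boundedly many points at each scale.

\begin{proposition}\label{prop:far}
  For every lower face $F$, there is a configuration $M_F$ such that:
  \begin{enumerate}[label=(\alph*)]
  \item $d^+(M_F)\leq24$ and $\varphi_F(M_F)>0$;
  \item if $v\in S$ is far from $F$, then $M_F$ has a tip at $v$ of degree less than $v$, and $\varphi_E(M_F)<-h_E/3$ for all $E\ni v$.
  \end{enumerate}
\end{proposition}
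\begin{proof}
  Some coordinate of $p_F$ is smaller than that of $p_{F_\infty}$. So if no vertex is far from $F$, a single point of degree $p_{F_\infty}-\varepsilon\one$ will do, for small $\varepsilon>0$.

  Otherwise, let $v$ be a far vertex and $r=r(v,F)$. Choose $z\in C_F$ at distance $r$ from $T(v)$, and let $\mu$ be the power of two with $r/32<\mu\leq r/16$. Then $s(v)<\mu<1$. The interval $[v_i-4\mu,v_i-\mu)$ contains three points of $\sigma_i+\mu\Z$, and at most two of them are at distance less than $\mu$ from $z_i$. So we can choose $q=q(v)\in\sigma+\mu\Z^3$ with
  \begin{equation}\label{eq:rounding}
    v_i-4\mu\leq q_i<v_i-\mu,\qquad\mu\leq|q_i-z_i|\leq37\mu\qquad(i=1,2,3).
  \end{equation}
  The last inequality holds because $|v_i-z_i|\leq s(v)+r\leq33\mu$. This point has three further properties:
  \begin{itemize}
  \item $\varphi_F(q)\geq r/2-4\mu>0$, by \cref{lem:gaps}(c);
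  \item $q<x$ for all $x\in N(v)$, since $x_i\geq v_i-s(v)$;
  \item every point of $T(q)$ is within $8\mu+s(v)+r\leq41\mu$ of $z$, by \eqref{eq:enlarge}.
  \end{itemize}
  Let $\Gamma$ be the set of the points $q(v)$. Label each with the corner $z$ and the \textit{scale} $\mu$ of one vertex that produced it.

  By \eqref{eq:rounding}, at most $37^3$ points of $\Gamma$ share a label $(z,\mu)$ and a sign vector of $q-z$. Number the points within each such group. Now classify all points by their corner, their sign vector, their number, and the residue of $\log_2\mu$ modulo $6$. Two points of one class have scales differing by a factor of at least $64$. By \eqref{eq:rounding}, each class is a chain when ordered by scale. So $\Gamma$ is a union of at most $3\cdot8\cdot37^3\cdot6<2^{23}$ chains.

  For a far vertex $v$, let $\Gamma_v$ be the set of $q\in\Gamma$ such that $T(q)$ meets $N(v)$. It contains $q(v)$. The scale $\mu$ of any $q\in\Gamma_v$ satisfies
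  \[
    41\mu\geq\dist(N(v),C_F)>(L-1)s(v),
  \]
  so $\mu>32s(v)$. For $q,q'\in\Gamma_v$, apply (S2) to the smaller of their scales. It shows that
  \begin{equation}\label{eq:noties}
    q_i-x_i\neq q'_j-x_j\qquad\text{for all }x\in N(v),
  \end{equation}
  whenever $i\neq j$.

  Perturb the points of $\Gamma$ so that distinct points differ in every coordinate. Then \eqref{eq:noties} also holds for $i=j$ and $q\neq q'$. By compactness, a small enough perturbation preserves the chains, the sets $\Gamma_v$, the other cases of \eqref{eq:noties}, and the strict inequalities $\varphi_F(q)>0$, $q<p_{F_\infty}$, and $q(v)<x$ on $N(v)$. Let $M_F=\{t^q:q\in\Gamma\}$. Part (a) follows from \cref{lem:calculus}.

  For (b), put $\psi(q,x)=\max_i(q_i-x_i)$. Since $N(v)$ is connected, \eqref{eq:noties} shows that the numbers $q_i-x_i$, for $q\in\Gamma_v$ and $i=1,2,3$, are in the same strict order at all $x\in N(v)$. Hence one point $q^*\in\Gamma_v$ is the unique minimizer of $\psi(\cdot,x)$ over $\Gamma_v$ for all these $x$. It is also the unique minimizer over $\Gamma$, because
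  \[
    \psi(q^*,x)\leq\psi(q(v),x)<0,\qquad\text{while}\quad\psi(q,x)>0\text{ for }q\in\Gamma\setminus\Gamma_v .
  \]
  For $E\ni v$, we have $x_E\in N(v)$ and $\varphi_E(q)=\psi(q,x_E)-h_E/3$. So $t^{q^*}$ is a tip at $v$ by \eqref{eq:order}, and $\varphi_E(M_F)<-h_E/3$. Finally, $q^*<x$ for all $x\in T(v)$, which gives $q^*<v$.
\end{proof}

Near vertices cannot be rounded so coarsely. However, (S1) forces their sizes to grow geometrically, and a much smaller rounding arranges them into chains. The free points $\xi_u$ below will be used at the end to reach $y_u$ exactly.

\begin{proposition}\label{prop:near}
  Let $F$ be a lower face, and let $R\subseteq S$ be nonempty with $r(u,F)\leq2L\,s(u)$ for all $u\in R$. For any points $\xi_u$ of degree $u$, $u\in R$, there is a configuration $B$ such that:
  \begin{enumerate}[label=(\alph*)]
  \item $d^+(B)\leq6$, and $\varphi_F(B)>0$ if $F\cap R=\emptyset$;
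  \item $B$ has a tip $\xi_u+\eta_u$ at each $u\in R$, where $\eta_u$ is zero or has degree less than $u$, and does not depend on the points $\xi$;
  \item $\varphi_E(B)>-h_E/3$ for every lower face $E$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  For $u\in R$, write $r_u=r(u,F)$ and choose $z(u)\in C_F$ at distance $r_u$ from $T(u)$. For each $i$, choose
  \[
    \hat u_i\in\{u_i,\;u_i-r_u/8\}\qquad\text{with}\qquad|\hat u_i-z(u)_i|\geq r_u/16 .
  \]
  By \eqref{eq:enlarge}, $T(\hat u)$ lies within $r_u/4$ of $T(u)$. If $u\notin F$, then \cref{lem:gaps}(c) gives $\varphi_F(\hat u)\geq r_u/2-r_u/8>0$.

  Take $u,v\in R$ with $s:=s(v)<s(u)$, and let $\Delta=\dist(T(u),T(v))$. Then $\Delta>64Ls$ by (S1), and
  \[
    r_u\leq\Delta+s+r_v\leq\Delta+3Ls\leq2\Delta .
  \]
  So $T(\hat u)$ is at distance at least $\Delta/2>32Ls$ from $T(v)$. The set $N(u)$ is at distance more than $64Ls$ from $T(v)$, while $N(v)\cup T(\hat v)$ lies within $Ls$ of $T(v)$. Therefore
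  \begin{equation}\label{eq:disjoint}
    \text{the sets }N(u)\cup T(\hat u),\ u\in R,\text{ are pairwise disjoint.}
  \end{equation}
  If moreover $z(u)=z(v)=z$, then $r_u\geq\Delta-s-r_v>61Ls$, and for every $i$,
  \[
    |\hat v_i-z_i|\leq r_v/8+s+r_v\leq3Ls<r_u/16\leq|\hat u_i-z_i| .
  \]
  Classify the points $\hat u$ by $z(u)$ and by the sign vector of $\hat u-z(u)$, counting zero as positive. By the last inequality, this splits them into at most $24$ chains.

  Now subtract $\varepsilon\one$ from every $\hat u$, so that $\hat u<u$. For small $\varepsilon>0$, this preserves the chains, \eqref{eq:disjoint}, and the inequalities $\varphi_F(\hat u)>0$. Define
  \[
    B_u=\{\xi_u\}\cup\{t^{\hat v}:v\in R\setminus\{u\}\},\qquad B=\sum_{u\in R}B_u .
  \]

  (a) \cref{lem:calculus} gives $d^+(B)\leq1+\lceil\log_225\rceil=6$. If $F\cap R=\emptyset$, then $\varphi_F$ is positive on all the degrees involved.

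  (b) Each $B_u$ has one point for each $v\in R$, of degree $v$ or $\hat v$. Fix $w\in R$ and a face $E\ni w$. The point for $w$ has $\varphi_E\leq0$. The other points have $\varphi_E>0$ by \eqref{eq:dictionary} and \eqref{eq:disjoint}, since $D_E\subseteq N(w)$. So the point for $w$ is a tip of $B_u$ at $w$. By (R1), $\xi_w+(|R|-1)t^{\hat w}$ is a tip of $B$ at $w$.

  (c) The centroid $x_E$ lies in no $T(u)$ by \cref{lem:gaps}(b), and in at most one $T(\hat u)$ by \eqref{eq:disjoint}. Choose $u\in R$ such that $x_E\notin T(\hat v)$ for all $v\neq u$. Then $\varphi_E(B)\geq\varphi_E(B_u)>-h_E/3$ by \eqref{eq:dictionary}.
\end{proof}

We now combine the two constructions.

\begin{proposition}\label{prop:capture}
  There is a polytope $Q_S\subseteq P$ with $d(Q_S)\leq25$ that contains $y_v$ for all $v\in S$.
\end{proposition}
\begin{proof}
  Fix a lower face $F$. Build a set $R_F\subseteq S$ by starting with the vertices near $F$, and repeatedly adding any vertex of $S$ that is near a face containing a vertex already chosen. Let $\mathcal E_F$ consist of $F$ and all faces that meet $R_F$. Then $F\cap S\subseteq R_F$ by \cref{lem:gaps}(a), and every vertex of $S\setminus R_F$ is far from every face in $\mathcal E_F$.

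  We claim that $r(v,F)\leq2L\,s(v)$ for all $v\in R_F$. This is clear for the initial vertices. Suppose that it holds for $u$, and that $v\neq u$ is added because it is near a face $E\ni u$. Since $C_E\subseteq N(u)$, we have $\dist(T(v),N(u))\leq L\,s(v)$, and (S1) forces $s(u)<s(v)$. Using (S1) with the roles reversed,
  \[
    64L\,s(u)<\dist(T(u),T(v))\leq L\,s(v)+s(u),
  \]
  so $s(u)<s(v)/63$. The claim follows, since
  \[
    r(v,F)\leq\dist(T(v),T(u))+s(u)+r(u,F)\leq L\,s(v)+(2L+2)s(u)\leq2L\,s(v).
  \]

  For each $v\in S$, take a point $\xi_v$ of degree $v$, to be specified later. Let $B$ be the configuration of \cref{prop:near} for $F$ and $R_F$, and put
  \[
    M=\sum_{E\in\mathcal E_F}M_E,\qquad W_F=M\cup B.
  \]
  If $R_F$ is empty, put $W_F=M$. Then $d^+(W_F)\leq25$. Since $\varphi_F(M)\geq\varphi_F(M_F)>0$, we also have $\varphi_F(W_F)>0$ if $F\cap S=\emptyset$.

  We check that $W_F$ has a tip at each $v\in S$.
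  \begin{itemize}
  \item Let $v\in R_F$. Every face $E\ni v$ belongs to $\mathcal E_F$, and $B$ contains a point of degree $v$. Hence $\varphi_E(B)\leq0<\varphi_E(M_E)\leq\varphi_E(M)$. By (R2), the tip of $B$ is a tip of $W_F$.
  \item Let $v\notin R_F$. By \cref{prop:far}(b) and (R1), $M$ has a tip at $v$ of degree less than $v$. For $E\ni v$, we have $\varphi_E(M)<-h_E/3<\varphi_E(B)$. By (R2), the tip of $M$ is a tip of $W_F$.
  \end{itemize}

  Let $A=\sum_FW_F$, where the sum runs over all lower faces and the same points $\xi_v$ are used throughout. Then $d^+(A)\leq25$. By (R1), $A$ has a tip at $v\in S$ of the form $c_v\xi_v+\zeta_v$. Here $c_v\geq1$ is the number of faces $F$ with $v\in R_F$. The remainder $\zeta_v$ is zero or has degree less than $v$, and does not depend on the points $\xi$. We may therefore choose
  \[
    \xi_v=(y_v-\zeta_v)/c_v,
  \]
  which does have degree $v$. With this choice, $y_v$ is a tip of $A$ at $v$.

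  Let $Q_S$ be a polytope of depth at most $25$ satisfying \eqref{eq:sandwich} for $A$. It contains $y_v$ for all $v\in S$, and each $\nu_F$ has the same minimum on $Q_S$ as on $A$. If a lower face $F$ contains some $v\in S$, this minimum is $\nu_F\cdot y_v=1$. If it avoids $S$, then $\varphi_F(A)\geq\varphi_F(W_F)>0$, and the minimum tends to infinity. Finally, the largest corner of $\bx(A)$ has degree less than $p_{F_\infty}$, so the maximum of $\nu_{F_\infty}$ on $Q_S$ tends to zero. Thus $Q_S$ satisfies all the facet inequalities in \cref{lem:realization}.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
  Partition the inner vertices as in \cref{lem:sparse}. By \cref{prop:capture}, $P$ is the convex hull of the polytopes $Q_S$ and the three points $y_v$ with $v\in F_\infty$. These are at most $2^{42}$ polytopes of depth at most $25$, so \eqref{eq:rules} gives $d(P)\leq67$ for all large $t$.

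  For large $t$, the graph is $G$ and the bound holds simultaneously for all choices of points with $t^v\leq y_v\leq2t^v$. Otherwise there would be a failing choice for an unbounded set of values of $t$. Taking that choice for those values, and $y_v=t^v$ for the others, would give points of degree $v$ that contradict what we have proved. Any choice in the interior of these boxes has the perturbation property.
\end{proof}

\section{Depth Lower Bounds}\label{sec:lower}

We now give lower bounds that hold in every realization. We will use repeatedly that if $Q\subseteq P$ are polytopes, then an edge of $P$ with both endpoints in $Q$ is an edge of $Q$.

Take seven disjoint triangles, and join each one to the next as the opposite faces of an octahedron are joined. We call a $3$-polytope with this graph an \textit{octahedral tower}. It is simplicial, and its middle triangle has three disjoint triangles on each side.\\

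\noindent\textbf{Octahedral towers.} $d(P)\geq3$.
\begin{proof}
  Suppose that $d(P)\leq2$. Since $P$ is indecomposable \cite{shephard}, we can write $P=\conv(Z_1,Z_2)$, where each $Z_i$ is a zonotope or a point \cite[Section 4]{valerdi}. Let $uvw$ be the middle triangle. We may assume that $u,v\in Z_1$.

  Choose outer normals $\nu_1,\nu_2,\nu_3$ that expose the three edges of $uvw$. After tilting one of them about its edge, they are linearly independent. The three supporting planes then meet in a point $o$ outside the plane of $uvw$. That plane meets $P$ exactly in the triangle $uvw$, so it separates the two halves of the tower. The nine vertices on the side of $o$ lie in the interior of $\conv(o,u,v,w)$.

  Write $Z_1$ as a translate of a sum of pairwise nonparallel segments $[0,g]$. One of them is parallel to the edge $[u,v]$. For each of the others, we can choose the sign of $g$ so that $[u,v]+g\subseteq Z_1$. Every $\nu_i$ is maximized over $P$ at $u$ or at $v$, so $\nu_i\cdot g\leq0$ for all $i$.

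  Suppose that one of the nine vertices, $x$, lies in $Z_1$, and let the outer normal $\nu$ expose $x$ in $P$. As $x$ is interior to $\conv(o,u,v,w)$, the value $\nu\cdot o$ exceeds $\nu\cdot u$, $\nu\cdot v$, and $\nu\cdot w$. So $\nu$ is a strictly positive combination of the $\nu_i$, and $\nu\cdot g<0$ for each of the vectors $g$ above. The vertex $x$ of $Z_1$ is therefore determined by the sign of $\nu\cdot(v-u)$.

  Hence at most two of the nine vertices lie in $Z_1$, and one of their three triangles lies in $Z_2$. This contradicts \cref{thm:valerdi}.
\end{proof}

A graph without isolated vertices is \textit{triangle-connected} if any two edges are linked by a sequence of triangles in which consecutive ones share an edge. The next lemma is a form of Shephard's indecomposability argument \cite{shephard}, which is also used in \cite{valerdi,icnn}.

\begin{lemma}\label{lem:rigid}
  If $P=\sum_iP_i$ and $G(P)$ contains a triangle-connected graph $H$, then some $G(P_i)$ contains a copy of $H$.
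\end{lemma}
\begin{proof}
  Each vertex $v$ of $P$ is a unique sum of vertices $v^{(i)}$ of the $P_i$. Along an edge $uv$, we have $u^{(i)}-v^{(i)}=\lambda_i(u-v)$ with $\lambda_i\geq0$ and $\sum_i\lambda_i=1$, and $u^{(i)}v^{(i)}$ is an edge of $P_i$ if $\lambda_i>0$. The three edges of a triangle have the same $\lambda_i$, because its vertices are not collinear. So each $\lambda_i$ is constant on $H$. For an index with $\lambda_i>0$, the map $v\mapsto v^{(i)}$ is a homothety on $H$ and embeds it in $G(P_i)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:four}]
  We first construct triangle-connected graphs $H_m$ without $K_4$ such that $d(P)\geq m$ whenever $G(P)$ contains $H_m$. Let $H_1$ be a triangle.

  The step from $H_m$ to $H_{m+1}$ begins with a standard vertex-Ramsey construction \cite{nesetril}. By a theorem of Erd\H{o}s and Hajnal \cite{erdos}, there is a $|V(H_m)|$-uniform hypergraph that has no cycles of length two or three and is not $2$-colorable. Place a copy of $H_m$ on each hyperedge. Every clique of the resulting graph lies in one copy, so there is no $K_4$. Every $2$-coloring of the vertices has a monochromatic copy of $H_m$.

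  To obtain $H_{m+1}$, discard any isolated vertices and add an edge $x_0y_0$ on two new vertices. For each old edge $xy$, take two further new vertices $a,b$, and join all vertices at distance at most two in the sequence $x,y,a,b,x_0,y_0$. This makes the graph triangle-connected and creates no $K_4$.

  If $G(P)$ contains $H_{m+1}$, write $P=\sum_i\conv(P_{i1},P_{i2})$ with all $d(P_{ij})<d(P)$. By \cref{lem:rigid}, the graph of some summand contains $H_{m+1}$. Each vertex of that summand lies in $P_{i1}$ or $P_{i2}$, so the graph of one of these contains $H_m$. Hence $d(P)\geq m+1$.

  It remains to place $H=H_m$ in a suitable polytope, and we may assume $m\geq2$. Identify the vertices of $H$ with those of a cyclic $4$-polytope, whose graph is complete. Call a proper face \textit{bad} if its vertices do not form a clique of $H$. Perform stellar subdivisions at all bad faces, in order of decreasing dimension. The result is the boundary complex of a simplicial $4$-polytope $P$ \cite{ewald}.

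  The graph $G(P)$ consists of $H$ and one new vertex $b_\tau$ for each bad face $\tau$. The neighbors of $b_\tau$ are the vertices of $\tau$ and the vertices $b_{\tau'}$ with $\tau'\subsetneq\tau$ or $\tau\subsetneq\tau'$. So a clique not contained in $H$ consists of a possibly empty clique $\kappa$ of $H$ and vertices $b_{\tau_1},\ldots,b_{\tau_\ell}$ with $\kappa\subsetneq\tau_1\subsetneq\cdots\subsetneq\tau_\ell$. Its size is at most $|\tau_\ell|\leq4$. Since $G(P)$ contains $H_m$, we have $d_c(P)\geq m$.
\end{proof}

For the comparison with ICNNs, take a grid of $2m\times2m$ vertices, add one diagonal to each square, and complete it to a triangulation on the same vertices. We call a $3$-polytope with this graph a \textit{grid polytope}. The lower bound below is the vertex deletion argument of \cite{icnn}, which we repeat to show that it holds in every realization.\\

\noindent\textbf{Grid polytopes.} $d_0(P)\geq m$ always, and $d(P)\leq67$ on a nonempty open set of realizations.
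\begin{proof}
  The upper bound is \cref{thm:main}. For the lower bound, pair consecutive rows into $m$ disjoint horizontal strips, and consecutive columns into $m$ disjoint vertical strips. A union of $\ell\geq1$ strips of each kind is triangle-connected.

  Suppose that the graph of a polytope $Q$ contains such a union, and write $Q=\sum_i\conv(Q_i,\{x_i\})$ with all $d_0(Q_i)<d_0(Q)$. By \cref{lem:rigid}, the graph of some summand contains the union, and at most one of its vertices is outside $Q_i$. So $G(Q_i)$ contains $\ell-1$ strips of each kind. By induction, $d_0(Q)\geq\ell$.
\end{proof}

The largest combinatorial depth of a simplicial $3$-polytope thus lies between $3$ and $67$. We have not tried to optimize the upper bound. We also leave open whether $d_c$ is bounded on all $3$-polytopes: our realization moves the vertices independently, which is not possible when a facet has more than three of them.

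\begin{thebibliography}{99}

\bibitem{amos} B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. In \textit{ICML}, 2017.

\bibitem{icnn} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

\bibitem{approx} E. Bakaev, F. Brunck, and A. Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779.

\bibitem{symmetry} E. Bakaev and A. Yehudayoff. A simplex-based measure of symmetry. arXiv:2607.03815.

\bibitem{bps} D. Bayer, I. Peeva, and B. Sturmfels. Monomial resolutions. \textit{Math. Res. Lett.} 5, 1998.

\bibitem{brunck} F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.

\bibitem{chan} T. M. Chan. Approximate nearest neighbor queries revisited. \textit{Discrete Comput. Geom.} 20, 1998.

\bibitem{erdos} P. Erd\H{o}s and A. Hajnal. On chromatic number of graphs and set-systems. \textit{Acta Math. Acad. Sci. Hungar.} 17, 1966.

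\bibitem{ewald} G. Ewald and G. C. Shephard. Stellar subdivisions of boundary complexes of convex polytopes. \textit{Math. Ann.} 210, 1974.

\bibitem{glp} D. Gon\c{c}alves, B. L\'ev\^eque, and A. Pinlou. Homothetic triangle representations of planar graphs. \textit{J. Graph Algorithms Appl.} 23, 2019. arXiv:1908.11749.

\bibitem{haase} C. Haase, C. Hertrich, and G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. In \textit{ICLR}, 2023.

\bibitem{hertrich} C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. \textit{SIAM J. Discrete Math.} 37, 2023.

\bibitem{nesetril} J. Ne\v{s}et\v{r}il and V. R\"odl. Partitions of vertices. \textit{Comment. Math. Univ. Carolinae} 17, 1976.

\bibitem{schnyder} W. Schnyder. Planar graphs and poset dimension. \textit{Order} 5, 1989.

\bibitem{shephard} G. C. Shephard. Decomposable convex polyhedra. \textit{Mathematika} 10, 1963.

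\bibitem{valerdi} J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315.

\bibitem{ziegler} G. M. Ziegler. \textit{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\end{document}
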